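\documentclass[reprint,amsmath,amssymb,aps,pre,onecolumn]{revtex4-2}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Zero-Determinant and Memory-One Stackelberg Strategies Can Exchange Ranks\\ $\Theta(K^2)$ Times in Asymmetric Security Games with $K$ Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A boundedly rational attacker plays a best response with probability $\lambda$ and a fixed stubborn strategy otherwise. For two targets, Cheng, Chen and Hong found that the defender should prefer a zero-determinant (ZD) strategy near $\lambda=0$ and the strong Stackelberg equilibrium (SSE) strategy near $\lambda=1$. They left multiple targets open. We show that no threshold in $\lambda$ governs the multi-target comparison. As in their model, strategies have memory one, utilities are long-run averages, and stage utilities may depend on both the protected and the attacked target. With enough targets and defender utilities in $[0,1]$, the utility gap between the two strategies approximates $\lambda(1-\lambda)g(\lambda)/12$ for any continuous $g$ with $|g|\leqslant1$, even if the stubborn strategy always attacks one target. With $K$ targets and a state-dependent stubborn strategy, the largest possible number of sign changes of the gap is $\Theta(K^2)$. In our examples these conclusions hold for every SSE and every ZD strategy.
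\end{abstract}

\maketitle

\section{Introduction}

In a stochastic Stackelberg security game, a defender announces how it will move its protection among targets, and an attacker reacts. If the attacker plays a best response (BR), the best announcement is the strong Stackelberg equilibrium (SSE) strategy \cite{vs,kor}. Zero-determinant (ZD) strategies \cite{pd} are an alternative. They impose a linear relation on the two long-run utilities whatever the attacker does.

Cheng, Chen and Hong \cite{cch} compared the two against a boundedly rational attacker, who at each stage uses a BR with probability $\lambda$ and a stubborn strategy otherwise. For two targets, they bound the utility gap by two terms coming from $\lambda=0$ and $\lambda=1$ and a cross term of order $\lambda(1-\lambda)$. This gives one region of $\lambda$ that favors a ZD strategy and another that favors the SSE strategy. They pose multiple targets as an open problem, and name the high degree of the polynomials in $\lambda$ as the obstacle. One might hope that the obstacle is only technical, and that a finer analysis would merge the two regions into a threshold rule.

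For many actions, Ueda \cite{ueda} characterized the existence of ZD strategies, and Dimou and McAvoy \cite{dm} studied more general enforcing strategies. The closest later work, by Cheng, Chen, Hong, Cao and Skoglund \cite{mtd}, treats existence, performance and computation of ZD strategies with $K$ targets. Its performance theorems concern a BR attacker, that is, $\lambda=1$. We know of no result on the possible shapes of the gap for $0<\lambda<1$ with many targets.

Random mixtures of Markov chains can behave unlike their components, as in Parrondo's paradox \cite{el}, and finite automata driven by a $\lambda$-coin generate a rich class of rational functions \cite{mp}. In those settings the chain is chosen freely. Here it must solve the defender's bi-level optimization problem. Moreover, a badly behaved SSE would prove little if another SSE behaved well. Our main tool is therefore a construction that forces a prescribed long-run behavior on \emph{every} SSE. It combines three familiar ideas: bounding the leader's utility through the follower's minmax value \cite{zt}, describing best responses by optimality equations \cite{vs,mtd}, and tracking promised continuation values \cite{aps}. Our contributions are the following.

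\begin{itemize}
\item We construct games in which all SSEs have the same prescribed long-run behavior, ZD strategies exist, and all ZD strategies earn the same utility.

\item For the stubborn strategy that always attacks one target, we show that the gap approximates $\lambda(1-\lambda)g(\lambda)/12$ for any continuous $g$ with $|g|\leqslant1$. The defender's utilities lie in $[0,1]$, and the number of targets depends on $g$ and the accuracy. So a cross term is unavoidable with many targets, and its sign can follow any finite pattern.

\item We prove that with $K$ targets the two strategies exchange ranks at most $2K(K-1)$ times as $\lambda$ varies. With a state-dependent stubborn strategy, $K^2/16-O(K)$ exchanges do occur. So the degree obstacle of \cite{cch} is real, and its order is quadratic.
\end{itemize}

\section{Stochastic Stackelberg Asymmetric Security Game}

There are $K$ targets. At each stage the defender protects a target $i$ and, simultaneously, the attacker attacks a target $j$. They receive $U^d(i,j)$ and $U^a(i,j)$, and $s=(i,j)$ becomes the state. Both players use memory-one strategies $\pi_d(\cdot|s)$ and $\pi_a(\cdot|s)$. The initial state is uniformly distributed, and $U_d(\pi_d,\pi_a)$ and $U_a(\pi_d,\pi_a)$ denote the expected long-run average utilities. We allow transient states, since the ZD strategy of \cite[Theorem 3]{cch} never leaves target $1$.

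\begin{assumption}\label{a1}
$\min_k U^d(k,k)>\max_{i\neq j}U^d(i,j)$, and $U^a(i,i)<U^a(i,j)$ whenever $j\neq i$.
\end{assumption}

Thus the defender prefers any interception to any miss, and the attacker prefers to avoid the protected target. For $K=2$ this is Assumption 1 of \cite{cch}.

\section{Boundedly Rational Attacker}

A BR to $\pi_d$ is a strategy that maximizes $U_a(\pi_d,\cdot)$. Long-run averages do not penalize a finite delay, so we add one convention. If $\pi_d$ never leaves a target $i$ after protecting it, then at the states $(i,\cdot)$ a BR attacks only maximizers of $U^a(i,\cdot)$. Any maximizing strategy can be changed in this way without loss to the attacker.

\begin{definition}
An SSE is a pair $(\pi_d^{SSE},\pi_a^{SSE})$ that maximizes $U_d(\pi_d,\pi_a)$ over all pairs in which $\pi_a$ is a BR to $\pi_d$.
\end{definition}

The attacker also has a fixed memory-one stubborn strategy $\pi_a^*$, which we regard as part of the game. The target $o$ below plays the role of target $1$ in Assumption 2 of \cite{cch}.

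\begin{assumption}\label{a2}
There is a target $o$ with $\pi_a^*(o|i,o)=1$ for all $i$.
\end{assumption}

\begin{definition}
Given a BR $\pi_a$, the boundedly rational strategy is $\lambda\pi_a+(1-\lambda)\pi_a^*$, where the mixture is taken at each state.
\end{definition}

\section{Performance of ZD Strategy}

We first define the gap between the two strategies and construct games in which it is unambiguous. We then study its shape for the simplest stubborn strategy, and its number of sign changes in general.

\subsection{ZD Strategy for the Defender}

We use the standard multi-action definition \cite{ueda,mtd}.

\begin{definition}
A strategy $\pi_d^{ZD}$ is a ZD strategy if there are real numbers $\phi_k,\eta,\beta,\gamma$ such that
\begin{equation}\label{zd}
\sum_k\phi_k\,\pi_d^{ZD}(k|i,j)-\phi_i=\eta U^d(i,j)+\beta U^a(i,j)+\gamma\quad\text{for all }(i,j),
\end{equation}
and the right-hand side is not identically zero.
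\end{definition}

For an SSE, a ZD strategy, and a BR $\pi_a^{BR}$ to that ZD strategy, the \emph{gap} is
$$
\Delta(\lambda)=U_d\big(\pi_d^{SSE},\lambda\pi_a^{SSE}+(1-\lambda)\pi_a^*\big)-U_d\big(\pi_d^{ZD},\lambda\pi_a^{BR}+(1-\lambda)\pi_a^*\big).
$$
It has at least $N$ \emph{reversals} if it takes nonzero values of alternating signs at some points $0<\lambda_0<\dots<\lambda_N<1$.

\begin{definition}
A game is rigid if it has an SSE and a ZD strategy, and $\Delta$ is the same function on $(0,1)$ for all choices of the SSE, the ZD strategy and the BR.
\end{definition}

In a rigid game, the defender gains nothing by tuning its choice of SSE or of ZD strategy to $\lambda$.

\subsection{Existence of Rigid Games}

We divide the targets into three disjoint sets. The \emph{posts} $I$, with $|I|\geqslant4$, are protected in equilibrium. The \emph{modes} $\M$, which include $o$, are attacked in equilibrium. The \emph{tests} $\T$ are deviations that constrain the defender.

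A \emph{design} consists of these sets and the following data:
\begin{itemize}
\item a positive probability vector $x$ on $I$, and a vector $w_j\in\mathbb{R}^I$ for each $j\in\T\cup\M$;
\item a nonempty set $J_m\subseteq I$ for each mode $m$, with $J_o=I$;
\item a successor map $\sigma:Z\to\M$, where $Z=\{(i,m):m\in\M,\ i\in J_m\}$.
\end{itemize}
Let $p^m$ be $x$ conditioned on $J_m$. For probability vectors $p$ on $I$, put
\begin{equation}\label{Q}
W(p)=\max_{j\in\T}\ip{p}{w_j},\qquad V_m=W(p^m),\qquad
Q_m(i)=\begin{cases}w_m(i)+V_{\sigma(i,m)},&i\in J_m,\\ w_m(i),&i\notin J_m.\end{cases}
\end{equation}
We require four conditions.
\begin{enumerate}
\item[(D1)] Some positive probability vector $y$ on $\T$ satisfies $\sum_jy_jw_j=0$, and $W(p)\leqslant0$ holds exactly when $p=x$.
\item[(D2)] For each mode $m$, $\ip{x}{Q_m}=0$, $\ip{p^m}{Q_m}=V_m$, and $\ip{p}{Q_m}\leqslant W(p)$ for all $p$.
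\item[(D3)] The directed graph on $\M$ with arcs $m\to\sigma(i,m)$ is strongly connected. The sums $\sum_ix_iV_{\tau(i)}$ are distinct for distinct maps $\tau:I\to\M$.
\item[(D4)] If $p$ is supported in $J_m$ and $h:J_m\to[0,\infty)$ satisfies $\ip{p^m}{w_m+h}\leqslant V_m$ and $\ip{p}{w_m+h}\geqslant W(p)$, then $p=p^m$. When $w_m<0$ on $J_m$, this is required only if $h\leqslant\max_{m'}V_{m'}$ on the support of $p$.
\end{enumerate}
By (D1), $W\geqslant0$, $V_o=0$ and $|\T|\geqslant2$. The level $V_m$ is the continuation value promised to the attacker when the defender is about to play $p^m$.

To obtain a game, choose $C>0$ with $C>-w_m(i)$ on $Z$, a number $\varepsilon\in(0,C)$, and distinct numbers $c_j\in(0,C)$ for $j\in I$. Put $R=2C/(1-\max_jy_j)$ and $P=C+\varepsilon+\max_{i,j}|w_j(i)|$. Table \ref{tab} gives the utilities. Assumption \ref{a1} can be read off from it, and
\begin{equation}\label{sum}
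U^d+U^a=0\ \text{ on }Z,\qquad U^d+U^a<0\ \text{ outside }Z.
\end{equation}

\begin{table}[h]
\caption{Utility matrix of a design}\label{tab}
\begin{tabular}{lcc}
\hline
State $(i,j)$ & $U^d$ & $U^a$\\
\hline
$i=j\in I$ & $C$ & $-P$\\
$i=j\notin I$ & $C$ & $-C-\varepsilon$\\
$j\in I$, $i\neq j$ & $c_j-\varepsilon$ & $-c_j$\\
$(i,j)\in Z$ & $-w_j(i)$ & $w_j(i)$\\
$i\in I$, $j\notin I$, $(i,j)\notin Z$ & $-\max\{w_j(i),0\}-\varepsilon$ & $w_j(i)$\\
$i=o$, $j\notin I$, $j\neq o$ & $-2\varepsilon$ & $\varepsilon$\\
$i\notin I\cup\{o\}$, $j\notin I$, $j\neq i$ & $-R-\varepsilon/2$ & $R$\\
\hline
\end{tabular}
\end{table}

The first lemma identifies all SSEs of this game. It is proved in Appendix \ref{pl1}.

\begin{lemma}\label{l1}
The game of a design has an SSE. In every SSE, $Z$ is the only recurrent class, and at each $s\in Z$ the defender plays $p^{\sigma(s)}$ and the attacker attacks $\sigma(s)$.

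Suppose also that, at each $s\in Z$, $\pi_a^*$ attacks only modes $m$ with $J_m\supseteq J_{\sigma(s)}$. Then for $0<\lambda<1$ every SSE gives the defender
\begin{equation}\label{sse}
(1-\lambda)\sum_{s\in Z}\mu_\lambda(s)\sum_m\pi_a^*(m|s)\,r(\sigma(s),m),\qquad r(m',m)=V_{m'}-\ip{p^{m'}}{Q_m},
\end{equation}
where the stationary distribution $\mu_\lambda$ does not depend on the SSE.
\end{lemma}

The idea is that an optimal defender must hold the attacker to its minmax value. This limits the continuation values it can promise. Condition (D4) then leaves only the finitely many levels $V_m$, and (D3) leaves only one way to assign them to the states of $Z$.

The second lemma, proved in Appendix \ref{pl2}, describes all ZD strategies.

\begin{lemma}\label{l2}
The game of a design has a ZD strategy. Suppose that $\lambda<1$ and that $\pi_a^*$ attacks $o$ with positive probability at every state. Then under every ZD strategy the defender almost surely ends up protecting $o$ forever. From then on, each BR attack gives the defender $-2\varepsilon$.
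\end{lemma}

So all ZD strategies behave in the long run like the one recommended in \cite[Theorem 3]{cch}.

\subsection{ZD Strategy in a Special Case}

We begin with the stubborn strategy that attacks $o$ at every state. The next theorem is proved in Appendix \ref{pt1}.

\begin{theorem}\label{t1}
There are rigid games that satisfy Assumptions \ref{a1} and \ref{a2}, in which $\pi_a^*$ always attacks $o$, of the following two kinds.
\begin{enumerate}
\item[(i)] For each continuous $g:[0,1]\to[-1,1]$ and each $\delta>0$, there is one with all $U^d(i,j)\in[0,1]$ and
$$
\Big|\Delta(\lambda)-\frac{\lambda(1-\lambda)}{12}\,g(\lambda)\Big|\leqslant\delta\quad\text{for all }\lambda\in(0,1).
$$
Its number of targets depends on $g$ and $\delta$.
\item[(ii)] For each $K\geqslant13$, there is one with $K$ targets and at least $\lfloor(K-4)/3\rfloor$ reversals.
\end{enumerate}
\end{theorem}

The constant $1/12$ does not depend on how fast $g$ oscillates. The two strategies can be almost tied near both $\lambda=0$ and $\lambda=1$, while at $\lambda=1/2$ either one wins by almost $1/48$. Hence a multi-target bound of the type in \cite[Theorems 4 and 5]{cch} must keep a cross term, for both signs of the gap.

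\subsection{ZD Strategy in General Case}

Now let $\pi_a^*$ depend on the state. The number of targets still limits the gap, as shown in Appendix \ref{pt2}.

\begin{theorem}\label{t2}
In any game with $K$ targets, and for any memory-one strategies, $U_d(\pi_d,\lambda\pi_a+(1-\lambda)\pi_a^*)$ is on $(0,1)$ a ratio of polynomials in $\lambda$ of degree at most $K(K-1)$. Hence every gap has at most $2K(K-1)$ reversals.
\end{theorem}

For $K=2$ this recovers the quartic of \cite{cch}. Conversely, the gap can imitate any polynomial of degree up to about $K^2/16$ that is positive at $\lambda=1$, where the SSE is optimal. The proof is in Appendix \ref{pt3}.

\begin{theorem}\label{t3}
Let $n\geqslant2$, $K\geqslant4n+5$ and $\delta\in(0,1)$. Let $f$ be a real polynomial of degree at most $n(n-1)$ with $f(1)>0$. Then there are $\alpha>0$ and a rigid game with $K$ targets, satisfying Assumptions \ref{a1} and \ref{a2} with a state-dependent $\pi_a^*$, such that
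$$
|\Delta(\lambda)/\alpha-f(\lambda)|\leqslant\delta\quad\text{for all }\lambda\in[\delta,1).
$$
\end{theorem}

Taking $f$ with $n(n-1)$ simple roots in $(0,1)$, and $\delta$ small, determines the order of the number of reversals.

\begin{corollary}
Let $K\geqslant13$ and $n=\lfloor(K-5)/4\rfloor$. Under Assumptions \ref{a1} and \ref{a2}, the largest number of reversals in a game with $K$ targets lies between $n(n-1)$ and $2K(K-1)$. The lower bound holds already for rigid games.
\end{corollary}

\section{Applications}

A defender may want to estimate $\lambda$ and then choose between a ZD strategy and an SSE strategy. Theorem \ref{t1}(i), applied to a piecewise linear $g$ with values $\pm1$ at given points, limits this approach.

\begin{corollary}
Take distinct $\lambda_1,\dots,\lambda_N\in(0,1)$ and name either ZD or SSE as the winner at each of them. There is a rigid game under Assumptions \ref{a1} and \ref{a2}, with sufficiently many targets, $U^d\in[0,1]$ and $\pi_a^*$ always attacking $o$, in which the named strategy wins at each $\lambda_l$ by at least $\lambda_l(1-\lambda_l)/13$.
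\end{corollary}

So no interval of rationality levels favors the same strategy in all games. Also, any two values in $[0.4,0.6]$, however close, have opposite winners in some game, with both margins above $1/55$. No fixed accuracy in estimating $\lambda$ is sufficient for all games.

\section{Discussion}

With many targets, the behavior of the gap near $\lambda=0$ and $\lambda=1$ does not determine the ranking in between, and the number of reversals can be quadratic in $K$, but no larger. An extension of \cite{cch} to a threshold rule must therefore restrict the games further.

Our examples use general utility matrices, as \cite{cch} does, and at least $13$ targets. They do not settle the number of reversals for two targets. They also do not cover the model of \cite{mtd}, where utilities depend only on the attacked target and on whether it is protected. Theorem \ref{t3}, unlike Theorem \ref{t1}(i), gives no lower bound on the margins relative to the range of utilities. Finally, when the stubborn strategy always attacks one target, we only know that the largest number of reversals is between linear and quadratic in $K$.

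\appendix

\section{Notations}\label{not}

Write $x(J)=\sum_{i\in J}x_i$, and let $e_i$ be the $i$th unit vector. Row $i$ is the set of states $(i,\cdot)$. Repeating a test and splitting its weight in (D1) preserves (D1)--(D4), so any design can be padded to a larger number of targets.

Against a fixed $\pi_d$, the attacker faces a finite average-reward Markov decision process. We use two standard facts \cite[Section 9.1]{put}. First, some memory-one strategy is optimal from all initial states at once. Since our initial distribution has full support, every BR has this property. Second, if the optimal average utility is $0$ from every state, then some function $h$ on the states satisfies
\begin{equation}\label{bell}
h(s)=\max_j\sum_i\pi_d(i|s)\,\big[U^a(i,j)+h(i,j)\big]\quad\text{for all }s.
\end{equation}

If $h$ solves (\ref{bell}), the attacker's expected stage utility equals the expected decrease of $h$ minus the shortfall of its action from the maximum. Summing over stages shows that no strategy earns more than $0$. It also shows that a strategy earns $0$ from every state exactly when it uses only maximizers at its recurrent states.

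\section{Proof of Lemma 1}\label{pl1}

1) \emph{The defender earns at most $0$.} Attacking a test drawn from $y$ gives the attacker expected utility $0$ against a post and $\varepsilon$ against $o$. Against any other protected target it gives at least $(1-\max_jy_j)R-(C+\varepsilon)=C-\varepsilon>0$. So a BR earns at least $0$ from every state. By (\ref{sum}), $U_d\leqslant0$ against a BR. Equality forces the attacker's optimal average to be $0$ from every state, and every recurrent class to lie in $Z$.

2) \emph{The value $0$ is attained.} Extend $\sigma$ by $\sigma(s)=o$ outside $Z$. At each state $s$, let the defender play $p^{\sigma(s)}$ and the attacker attack $\sigma(s)$. Put $h(s)=V_{\sigma(s)}$, which vanishes outside $Z$. With $m=\sigma(s)$, the sum in (\ref{bell}) is $\ip{p^m}{Q_j}$ for a mode $j$, is $\ip{p^m}{w_j}$ for a test $j$, and is negative for a post $j$. By (D2), its maximum is $V_m$, attained at $j=m$. So the attacker's strategy is optimal. The convention on BRs is vacuous here, because the defender plays $x$ at some state of every row. Play stays in $Z$, so $U_d=-U_a=0$ and the pair is an SSE.

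3) \emph{A bound on continuation values.} Take any SSE $(\pi_d,\pi_a)$. By steps 1 and 2, (\ref{bell}) has a solution $h$, which we shift so that $\min h=0$. Write $h_m=h(\cdot,m)$. Let $p$ be the defender's mixed action at a state where $h=0$. Then $\sum_ip_iU^a(i,j)\leqslant0$ for every test $j$. Averaging with $y$ and using step 1 shows that $p$ is supported on $I$. Thus $W(p)\leqslant0$, and $p=x$.

At the same state, (\ref{bell}) and (D2) give $\ip{x}{w_m+h_m}\leqslant0=\ip{x}{Q_m}$ for every mode $m$. Since $h\geqslant0$, it follows that
\begin{equation}\label{budget}
\sum_{i\in J_m}x_ih(i,m)\leqslant\sum_{i\in J_m}x_iV_{\sigma(i,m)},\quad\text{or equivalently}\quad\ip{p^m}{w_m+h_m}\leqslant V_m.
\end{equation}

4) \emph{Only the levels $V_m$ occur.} Let $Y\subseteq Z$ be a recurrent class and $s\in Y$. Let $p=\pi_d(\cdot|s)$, and let $m$ be any target with $\pi_a(m|s)>0$. Every $(i,m)$ with $p_i>0$ lies in $Y$, so $m$ is a mode and $p$ is supported in $J_m$. Since $m$ is a maximizer in (\ref{bell}) and $h\geqslant0$,
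$$
h(s)=\ip{p}{w_m+h_m}\geqslant W(p).
$$
Whenever (D4) applies, it gives $p=p^m$, and then $V_m\leqslant h(s)=\ip{p^m}{w_m+h_m}\leqslant V_m$. In that case
\begin{equation}\label{pin}
p=p^m,\qquad h(s)=V_m,\qquad\text{and (\ref{budget}) is an equality for }m.
\end{equation}

First let $s$ maximize $h$ on $Y$. Then $\ip{p}{h_m}\leqslant h(s)$, so $\ip{p}{w_m}\geqslant0$. Thus $w_m$ is not negative throughout $J_m$, and (D4) applies. By (\ref{pin}), $h\leqslant\max_{m'}V_{m'}$ on $Y$. Consequently (D4) applies, and (\ref{pin}) holds, at every $s\in Y$.

5) \emph{The successor map is $\sigma$.} Applying (D3) to constant maps shows that the levels $V_m$ are distinct. By (\ref{pin}), the attacker therefore uses a single mode $\tau(s)$ at each $s\in Y$, and $h(s)=V_{\tau(s)}$. If a mode $m$ is used in $Y$, then $(i,m)\in Y$ for all $i\in J_m$. Equality in (\ref{budget}) reads
$$
\sum_{i\in J_m}x_iV_{\tau(i,m)}=\sum_{i\in J_m}x_iV_{\sigma(i,m)}.
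$$
Extend both maps of $i$ by the value $o$ outside $J_m$. Then (D3) gives $\tau(i,m)=\sigma(i,m)$ on $J_m$. So the set of modes used in $Y$ is closed under the arcs of (D3), and it is all of $\M$. Hence $Y=Z$ and $\tau=\sigma$.

6) \emph{The utility.} Under the hypothesis on $\pi_a^*$, the set $Z$ is closed for the mixed chain. Since $\lambda>0$, all transitions of the SSE chain remain possible. So $Z$ is irreducible and reachable from every state, and the transitions within $Z$ are the same for all SSEs. On $Z$ we have $U^d(i,m)=V_{\sigma(i,m)}-Q_m(i)$. In the stationary chain, $V_\sigma$ has the same mean at two consecutive states. Thus the defender's utility is the mean of $r(\sigma(s),m)$, where $m$ is the attack made at $s$. BR attacks contribute $r(m,m)=0$, which leaves (\ref{sse}). \hfill$\square$

\section{Proof of Lemma 2}\label{pl2}

Put $B=U^d+U^a+\varepsilon$. By Table \ref{tab}, $B=0$ on row $o$, $B(i,o)>0$ for $i\neq o$, and $B\geqslant0$ on the row of each test.

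For existence, fix a test $k$. Let $\phi_o=1$, $\phi_k=0$, and $\phi_i=1/2$ otherwise. At $(i,j)$, protect $o$ with probability $\phi_i+cB(i,j)$ and $k$ with the remaining probability. For small $c>0$ this is a strategy, and it satisfies (\ref{zd}) with right-hand side $cB$.

Now take any ZD strategy, and let $B'$ be the right-hand side of (\ref{zd}). Following \cite{ueda}, consider a maximizer $i^+$ and a minimizer $i^-$ of $\phi$. Then $B'\leqslant0$ on row $i^+$ and $B'\geqslant0$ on row $i^-$. Since $|I|\geqslant4$, there are two posts $j$ outside $\{i^+,i^-\}$. For each of them, both rows contain the utility pair $(c_j-\varepsilon,-c_j)$. The affine function defining $B'$ thus vanishes at two distinct points of the line $U^d+U^a+\varepsilon=0$. So $B'=cB$ with $c\neq0$. Changing the signs in (\ref{zd}) if necessary, assume $c>0$.

A maximizer of $\phi$ has $B\leqslant0$ on its whole row, so $o$ is the only maximizer. Since $B=0$ on row $o$, (\ref{zd}) shows that the defender never leaves $o$.

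The attacker attacks $o$ with positive probability at every state. So each recurrent class contains a state $(i,o)$, and we take one with the largest $\phi_i$. If $i\neq o$, then $B(i,o)>0$, and by (\ref{zd}) the defender moves with positive probability to some $i'$ with $\phi_{i'}>\phi_i$. Then $(i',o)$ is in the class, a contradiction. So every recurrent class contains $(o,o)$ and lies in row $o$. In that row a BR attacks a target with $U^a=\varepsilon$, where $U^d=-2\varepsilon$. \hfill$\square$

\section{Proof of Theorem 1}\label{pt1}

\emph{A design from an automaton.} Let $0<\xi\leqslant1/100$ and $|I|\geqslant4$. Suppose we are given maps $\sigma_0:I\to I$ and $\sigma_1:I\to I\cup\{o\}$ such that the graph with arcs $i\to\sigma_1(i)$ and $o\to\sigma_0(i)$ is strongly connected. Suppose we are also given distinct numbers $v_i$ with
$$
|v_i-1|\leqslant\tfrac13+\xi,\qquad|v_{\sigma_0(i)}-1|\leqslant\xi\qquad(i\in I).
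$$
Take the mode $o$ and, for each post $i$, a mode $[i]$ with $J_{[i]}=\{i\}$. With $[o]=o$, put $\sigma(i,o)=[\sigma_0(i)]$ and $\sigma(i,[i])=[\sigma_1(i)]$.

Let $\bar v=\ip{x}{v}$. For each post $j$ take a test with $w_j=v-(\bar v/x_j)e_j$ and $y_j=x_jv_j/\bar v$. Then $\sum_jy_jw_j=0$. Write any $p$ as $tx+(1-t)p'$, where $t=\min_ip_i/x_i$ and $p'$ is a probability vector supported in the support of $p$. Then
$$
W(p)=\ip{p}{v}-t\bar v=(1-t)\ip{p'}{v}.
$$
This proves (D1) and gives $V_{[i]}=v_i$. The levels are distinct and do not depend on $x$. So (D3) holds for all $x$ outside finitely many hyperplanes. Fix such an $x$ with all $x_i\leqslant2/|I|$.

Let $Q_{[i]}$ equal $v_i$ at $i$ and $-x_iv_i/(1-x_i)$ elsewhere. Let $Q_o(i)=v_{\sigma_0(i)}-C_0$, where $C_0=\sum_ix_iv_{\sigma_0(i)}$. Define the vectors $w_m$ through (\ref{Q}). Then $w_o\equiv-C_0$, $|C_0-1|\leqslant\xi$ and $|Q_o|\leqslant2\xi$. Each $Q_m$ satisfies $\ip{x}{Q_m}=0$, $\ip{p^m}{Q_m}=V_m$ and $Q_m\leqslant v$. Hence $\ip{p}{Q_m}=(1-t)\ip{p'}{Q_m}\leqslant W(p)$, and (D2) holds.

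Condition (D4) is trivial for $[i]$. For $o$ we may assume $h\leqslant\max v$ on the support of $p$. If $t<1$, then
$$
\ip{p}{w_o+h}\leqslant(1-t)(\max v-C_0)\leqslant(1-t)(\tfrac13+2\xi)<(1-t)\min v\leqslant W(p),
$$
contrary to the hypothesis of (D4). So $p=x$, as required.

On $Z$, $-w_m(i)$ is either $C_0$ or at most $2/3+2\xi$. We may therefore take $C=C_0+\xi$ and $\varepsilon=\xi$. By Lemma \ref{l2}, every ZD strategy earns $(1-\lambda)C-2\xi\lambda$. By Lemma \ref{l1} and $|r(m,o)-V_m|\leqslant2\xi$, the game is rigid and
\begin{equation}\label{gap}
\big|\Delta(\lambda)-(1-\lambda)(\mathbb{E}V_m-1)\big|\leqslant6\xi .
\end{equation}
Here $m=\sigma(s)$ is the current mode in the stationary chain. The mode is driven by independent coins, equal to $1$ (a BR stage) with probability $\lambda$ and to $0$ otherwise. Coin $b$ takes $[i]$ to $[\sigma_b(i)]$. From $o$, the next mode is $[\sigma_0(i)]$ with $i$ drawn from $x$.

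\emph{Part (i).} Let $I=\{0,1\}^k$ with $k\geqslant6$. Put $\sigma_b(u_1\dots u_k)=u_2\dots u_kb$, except that $\sigma_1(1\dots1)=o$. Iterating $\sigma_1$ leads from every word to $o$. From $o$ there are arcs to all words ending in $0$, and every other word is obtained from one of these by appending ones. So the graph is strongly connected. Choose distinct $v_u$ within $\xi$ of
$$
1+\tfrac13\,u_k\,g\big((u_1+\dots+u_k)/k\big).
$$

The mode can be a word ending in $l$ ones only if the last $l$ coins were $1$. So mode $o$ has probability at most $\lambda^k$. If $o$ is not among the last $k+1$ modes, the current word is the list of the last $k$ coins. Hence, for independent $\lambda$-coins $b_1,\dots,b_k$,
$$
\Big|\mathbb{E}V_m-1-\tfrac13\mathbb{E}\big[b_k\,g\big((b_1+\dots+b_k)/k\big)\big]\Big|\leqslant\xi+2\min\{1,(k+1)\lambda^k\}.
$$
As in Bernstein's proof of the Weierstrass theorem, Chebyshev's inequality shows that the second expectation tends to $\lambda g(\lambda)$ uniformly as $k\to\infty$. Separating the cases $1-\lambda\leqslant k^{-1/2}$ and $1-\lambda>k^{-1/2}$ gives
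$$
(1-\lambda)\min\{1,(k+1)\lambda^k\}\leqslant\max\{k^{-1/2},(k+1)e^{-\sqrt k}\}\to0 .
$$
By (\ref{gap}), $\Delta$ is within $\delta$ of $\lambda(1-\lambda)g(\lambda)/3$ for large $k$ and small $\xi$.

Finally, $C\leqslant1.02$ and $\max y_j<0.07$, so $R<2.2$. Also $w_j(i)\leqslant v_i<1.35$ for all tests and modes $j$. Table \ref{tab} then gives $U^d\in[-2.5,1.5]$. Replace $U^d$ by $(U^d+2.5)/4$. This preserves Assumption \ref{a1}, the SSEs and the ZD strategies, and it divides $\Delta$ by $4$.

\emph{Part (ii).} Let $n=\lfloor(K-1)/3\rfloor$ and $I=\{1,\dots,n\}$. Put $\sigma_0\equiv1$, $\sigma_1(i)=i+1$ for $i<n$, $\sigma_1(n)=o$, and $v_1=1$. There are $3n+1$ targets, which we pad to $K$. The stationary weights of $[1],\dots,[n],o$ are proportional to $1,\lambda,\dots,\lambda^n$. So $\mathbb{E}V_m-1$ has the sign of
$$
\sum_{i=2}^n(v_i-1)\lambda^{i-1}-\lambda^n .
$$
Choose the $v_i$ so that this equals $-\lambda\prod_{l=1}^{n-1}(\lambda-\lambda_l)$, with distinct $\lambda_l>0$ so small that all $|v_i-1|<1/3$. The $n-1$ sign changes survive a small perturbation of $v_2,\dots,v_n$ that makes all the $v_i$ distinct. By (\ref{gap}), they pass to $\Delta$ when $\xi$ is small. \hfill$\square$

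\section{Proof of Theorem 2}\label{pt2}

The transition matrix has the form $M(\lambda)=M(0)+\lambda E$. If a vector $v(i,j)$ depends only on $i$, then $M(\lambda)v$ does not depend on the attacker's strategy, so $Ev=0$. Thus $\operatorname{rank}E\leqslant K^2-K$.

Let $\nu$ be the initial distribution and $A=\mathrm{Id}-(1-t)M(\lambda)$. The long-run average is the limit of discounted averages, so
$$
U_d=\lim_{t\downarrow0}t\,\nu^TA^{-1}U^d=\lim_{t\downarrow0}\frac{\det(A+tU^d\nu^T)-\det A}{\det A}.
$$
By the rank bound, both determinants have degree at most $K^2-K$ in $\lambda$.

The zero pattern of $M(\lambda)$ is constant on $(0,1)$. So is the number $k$ of recurrent classes, which is the algebraic multiplicity of the eigenvalue $1$. Hence $\det A=t^kD(\lambda)+O(t^{k+1})$, where $D$ has no zero in $(0,1)$. Since the limit is finite, it equals the coefficient of $t^k$ in the numerator divided by $D(\lambda)$. This proves the first claim. A difference of two such ratios has a denominator of constant sign and a numerator of degree at most $2K(K-1)$, which proves the second. \hfill$\square$

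\section{Proof of Theorem 3}\label{pt3}

We make the stubborn attacker walk through $N=n(n-1)$ states, each of which carries one coefficient of $f$. Put $z=1-\lambda$. The polynomials $\lambda z^l$ for $0\leqslant l<N$, together with $z^N$, form a basis of the polynomials of degree at most $N$. So we can write
\begin{equation}\label{expand}
\alpha f(\lambda)=2\varepsilon\lambda+\sum_{l=1}^{N-1}\rho_l\lambda z^l+\rho_Nz^N,\qquad2\varepsilon=\alpha f(1)>0 .
\end{equation}

1) \emph{Posts and modes.} Let $I=\{0,1,\dots,n+1\}$. Besides $o$, take modes $a_i$ and $b_i$ for $1\leqslant i\leqslant n$, with $J_{a_i}=\{0,i\}$ and $J_{b_i}=I\setminus\{i\}$. The sets $J_m$ are distinct and all contain $0$. With one test per post there are $4n+5$ targets, which we pad to $K$.

List the ordered pairs of distinct elements of $\{1,\dots,n\}$ as $(i_1,j_1),\dots,(i_N,j_N)$, and set $(i_{N+1},j_{N+1})=(i_N,j_N)$. Let $s_l=(i_l,b_{j_l})\in Z$ and $\sigma(s_l)=a_{i_{l+1}}$ for $1\leqslant l\leqslant N$. Let $m\mapsto\sigma(0,m)$ be a single cycle through all modes, which gives strong connectivity. At all other states of $Z$, put $\sigma=a_{i_1}$.

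For each mode choose a probability vector $q_m$ with support exactly $J_m$. For $o$ and the $a_i$, take it uniform. For the $b_j$, put
$$
q_{b_j}(0)=\frac12,\qquad q_{b_{j_l}}(i_l)=\frac1{2n}-\frac{\rho_l}{n+1},
$$
and place the remaining mass on $n+1$. Fix $\alpha$ so small that all these masses are positive.

2) \emph{Utilities.} For positive probability vectors $x$ and $y$ on $I$, to be chosen below, define the tests and the vectors $Q_m$ by
$$
w_j(i)=\frac{e_j(i)-y_i}{x_i},\qquad Q_m(i)=\frac{q_m(i)-y_i}{x_i},
$$
and define $w_m$ through (\ref{Q}). Then $\sum_jy_jw_j=0$ and $W(p)=\max_ip_i/x_i-\sum_iy_ip_i/x_i$, which proves (D1). Direct substitution gives $\ip{x}{Q_m}=0$ and
\begin{equation}\label{reg}
V_m=\frac{y(I\setminus J_m)}{x(J_m)}=\ip{p^m}{Q_m},\qquad r(m',m)=\frac{1-q_m(J_{m'})}{x(J_{m'})}.
\end{equation}
Since $Q_m=\sum_jq_m(j)w_j$ is an average of tests, (D2) follows.

Given $x$, take $y$ so close to $e_0$ that every $V_m$ is smaller than every positive entry of the vectors $q_{m'}$. To check (D4), put
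$$
G(i)=x_i\big(w_m(i)+h(i)\big)+y_i=q_m(i)+x_i\big(h(i)-V_{\sigma(i,m)}\big)>0\qquad(i\in J_m).
$$
The two hypotheses of (D4) become $\sum_{J_m}G(i)\leqslant1$ and $\sum_{J_m}G(i)p_i/x_i\geqslant\max_ip_i/x_i$. They force $p_i/x_i$ to be constant on $J_m$, so $p=p^m$.

3) \emph{Distinct sums.} For maps $\tau,\tau':I\to\M$, the difference of the sums in (D3) is
$$
F(x,y)=\sum_{m\neq o}\frac{y(I\setminus J_m)\,L_m(x)}{x(J_m)},\qquad L_m(x)=x(\tau^{-1}(m))-x(\tau'^{-1}(m)).
$$
Suppose that $F$ vanishes for all positive probability vectors $x,y$. By homogeneity it is then the zero rational function. Its denominators are pairwise non-proportional linear forms, so for each $m\neq o$ we have $L_m=k_m\,x(J_m)$ with a constant $k_m$. Comparing coefficients of $x_0$ gives $k_m=\mathbf{1}\{\tau(0)=m\}-\mathbf{1}\{\tau'(0)=m\}$. Therefore
$$
0=F=y(I\setminus J_{\tau(0)})-y(I\setminus J_{\tau'(0)})\quad\text{for all }y.
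$$
The sets $J_m$ are distinct, so $\tau(0)=\tau'(0)$. Then $L_m=0$ for all $m\neq o$, and $\tau=\tau'$. There are finitely many pairs of maps, so (D3) holds on a dense open set of pairs $(x,y)$.

4) \emph{The stubborn strategy.} Define a deterministic rule $\pi^0$ as follows. At $(i,a_i)$ it attacks $b_{j_1}$, and at $s_l$ it attacks $b_{j_{l+1}}$. At $(o,j)$ with $j\neq o$ it attacks the post $0$. At all other states it attacks $o$. Let $\pi_a^*$ attack $o$ with probability $\kappa>0$ and follow $\pi^0$ otherwise. Assumption \ref{a2} and the hypotheses of both lemmas hold.

5) \emph{The SSE utility.} By (\ref{reg}), the utility (\ref{sse}) depends only on $(x,\kappa,\lambda)$. The transition matrix on $Z$ and the numbers $r(m',m)$ extend continuously to $x=\bar x=(0,\frac1{n+1},\dots,\frac1{n+1})$ and $\kappa=0$. There, $r(a_{i_l},b_{j_l})=\theta+\rho_l$, where $\theta=(n^2-1)/(2n)$.

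In this limiting chain, three BR stages lead from any state to $(i_1,a_{i_1})$. So for $\lambda>0$ it has a single recurrent class. The states $(i,a_i)$ and $s_l$ form a closed set. Within it, a BR stage leads to some $(i,a_i)$, and consecutive stubborn stages then visit $s_1,s_2,\dots,s_N,s_N,\dots$. Hence $s_l$ has stationary probability $\lambda z^l$ for $l<N$, and $s_N$ has probability $z^N$. Each stubborn stage that enters $s_l$ contributes $\theta+\rho_l$ to (\ref{sse}), which therefore equals
\begin{equation}\label{lim}
z\theta+\sum_{l=1}^{N-1}\rho_l\lambda z^l+\rho_Nz^N .
\end{equation}
The stationary distribution is continuous at every stochastic matrix with a single recurrent class. By compactness, for all $(x,\kappa)$ near $(\bar x,0)$ the SSE utility is within $\alpha\delta/2$ of (\ref{lim}) on $[\delta,1)$. Fix a pair $(x,y)$ that satisfies steps 2 and 3, with $x$ this close to $\bar x$.

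6) \emph{The ZD utility.} Choose $C>\theta+\varepsilon$ large enough for Table \ref{tab}, and take $c_0=\theta+\varepsilon$, so that $U^d(o,0)=\theta$. By Lemma \ref{l2}, under any ZD strategy play ends in row $o$. There, the long-run frequency $\omega$ of attacks on $o$ satisfies $\omega=z(\omega+\kappa(1-\omega))$, so $\omega\leqslant\kappa/\lambda$. Every ZD strategy thus earns
$$
-2\varepsilon\lambda+z\theta+(C-\theta)\omega,
$$
and the game is rigid. Take $\kappa$ small enough for step 5 and for $C\kappa/\delta\leqslant\alpha\delta/2$. Subtracting this utility from the SSE utility and using (\ref{expand}) and (\ref{lim}), we obtain $|\Delta-\alpha f|\leqslant\alpha\delta$ on $[\delta,1)$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{vs} Y. Vorobeychik and S. Singh, Computing Stackelberg equilibria in discounted stochastic games, in \emph{Proc. AAAI} (2012).
\bibitem{kor} D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, and M. Tambe, Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness, J. Artif. Intell. Res. \textbf{41}, 297 (2011).
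\bibitem{pd} W. H. Press and F. J. Dyson, Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA \textbf{109}, 10409 (2012).
\bibitem{cch} Z. Cheng, G. Chen, and Y. Hong, Zero-determinant strategy in stochastic Stackelberg asymmetric security game, arXiv:2301.02543 (2023).
\bibitem{ueda} M. Ueda, Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games, J. Phys. Soc. Jpn. \textbf{91}, 084801 (2022).
\bibitem{dm} N. Dimou and A. McAvoy, Expectation-enforcing strategies for repeated games, arXiv:2511.19828 (2025).
\bibitem{mtd} Z. Cheng, G. Chen, Y. Hong, M. Cao, and M. Skoglund, Zero-determinant strategy for moving target defense: Existence, performance, and computation, arXiv:2605.07854 (2026).
\bibitem{el} S. N. Ethier and J. Lee, Limit theorems for Parrondo's paradox, arXiv:0902.2368 (2009).
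\bibitem{mp} E. Mossel and Y. Peres, New coins from old: Computing with unknown bias, Combinatorica \textbf{25}, 707 (2005).
\bibitem{zt} S. Zuo and P. Tang, Optimal machine strategies to commit to in two-person repeated games, in \emph{Proc. AAAI} (2015).
\bibitem{aps} D. Abreu, D. Pearce, and E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica \textbf{58}, 1041 (1990).
\bibitem{put} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming} (Wiley, New York, 1994).
\end{thebibliography}

\end{document}
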